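\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Span}[1]{\mathrm{span}_{\R}(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gw}[1]{\lVert #1\rVert_{\mathrm{gw},X}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm{F}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact border bases of approximately vanishing polynomials\\
with gradient-weighted normalization}
\author{Claude}
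\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a finite set $X\subset\R^n$ and a tolerance $\epsilon$, the approximate Buchberger--M\"oller algorithm with gradient-weighted normalization returns a set of terms $\cO$ and a border prebasis of $\epsilon$-vanishing polynomials. This prebasis need not be a basis, and it can generate the unit ideal. This study shows that exactness can be achieved at a controlled cost. Every output of the algorithm can be converted into an exact $\cO$-border basis of the vanishing ideal of $|\cO|$ input points. With the border coefficients fixed, the total residual on $X$ grows by a factor of at most $\sqrt{|\cO|+1}$. For infinitely many values of $|\cO|$, this factor is optimal among all exact border bases. We also give two scaling-consistent algorithms that return an exact basis of normalized $\epsilon$-vanishing polynomials, such that no normalized polynomial supported on $\cO$ is $(\epsilon/\kappa)$-vanishing. Here $\kappa=2\sqrt{n|\cO|^3}$ if $\cO$ may be any set of terms containing $1$, and $\kappa=2\sqrt{|X|}\,|\cO|^{O(\log|\cO|)}$ if $\cO$ must be connected to $1$. No constant $\kappa$ is possible when the zeros of the basis are taken from $X$, and no $\kappa$ depending only on $n$ and $|X|$ is possible when $\cO$ must be an order ideal.
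\end{abstract}

\section{Introduction}
Let $X\subset\R^n$ be a finite set of points. The algebraic relations among its coordinates form the vanishing ideal
\[
\cI(X)=\{g\in\R[x_1,\ldots,x_n]\mid g(\bx)=0\text{ for all }\bx\in X\}.
\]
When the points are measured with noise, one looks instead for polynomials whose values on $X$ have Euclidean norm at most a tolerance $\epsilon$. We call them $\epsilon$-vanishing. Several algorithms compute such polynomials in the shape of a border basis or a Gr\"obner basis~\cite{abbott,heldt,fassino,limbeck}.

The meaning of the tolerance depends on how polynomials are normalized. Kera~\cite{kera} introduced gradient-weighted normalization and applied it to the approximate Buchberger--M\"oller (ABM) algorithm of Limbeck~\cite{limbeck}. By \cite[Theorem~5.3]{kera}, the resulting set of terms $\cO$ and set of polynomials $G$ have the following properties.
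\begin{itemize}
\item[(P1)] The polynomials in $G$ are normalized and $\epsilon$-vanishing.
\item[(P2)] No normalized polynomial supported on $\cO$ is $\epsilon$-vanishing.
\item[(P3)] Provided that $\cO$ is an order ideal, $G$ is an $\cO$-border \emph{prebasis}.
\end{itemize}
For $\epsilon=0$, the algorithm computes $\cI(X)$. Its output is also consistent under scaling of the points~\cite[Theorem~5.8]{kera}.

For $\epsilon>0$, the theorem does not say how close $G$ is to a \emph{basis}; a claim of this kind is explicitly omitted in~\cite{kera}. In fact, $G$ often generates the unit ideal, in which case it has no zeros and defines no normal form. For this reason, the later work of Kera and Kehrein~\cite{kk} drops the basis property and takes (P1) and (P2) as the definition of an approximate border basis.

In this study, we restore the basis property. We compute exact border bases of $\cI(Y)$ for a subset $Y\subset X$, chosen so that the basis approximately vanishes on all of $X$. Since the ABM algorithm does not always return an order ideal, we use border bases over more general sets of terms (Definition~\ref{def:basis}). Our results are as follows, where $\mu=|\cO|$.
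\begin{itemize}
\item Every output $(\cO,G)$ of the ABM algorithm can be converted into an exact $\cO$-border basis with the same border coefficients. The total residual grows by a factor of at most $\sqrt{\mu+1}$, and the distance from $G$ is bounded explicitly (Theorem~\ref{thm:abm}). This adds a conclusion to the theorems of~\cite{kera} with no new hypothesis and no increase in the order of complexity. For infinitely many $\mu$, no exact border basis achieves a smaller factor in the worst case (Proposition~\ref{prop:sharp}).
\item Exactness can be combined with (P1) in full if $\epsilon$ is replaced by $\epsilon/\kappa$ in (P2). For general sets of terms containing $1$, we obtain $\kappa=2\sqrt{n\mu^3}$, and (P1) extends to all normalized linear combinations of the basis (Theorem~\ref{thm:exchange}). For sets connected to $1$, we obtain $\kappa=2\sqrt{|X|}\,\mu^{O(\log\mu)}$ (Theorem~\ref{thm:connected}). Both algorithms are scaling consistent.
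\item These relaxations cannot be removed. If the zeros are taken from $X$, then $\kappa>\sqrt{|X|/8}$ is necessary for some inputs (Proposition~\ref{prop:gap}). If $\cO$ must be an order ideal, then no finite $\kappa$ works for all sets of six points in the plane, even for prebases (Proposition~\ref{prop:order}).
\end{itemize}
All operation counts refer to exact real arithmetic.

\section{Related Work}
Heldt et al.~\cite{heldt} call a prebasis a $\delta$-approximate border basis if the normal remainders of its S-polynomials have coefficient norm at most $\delta$. Bounds on $\delta$ under coefficient normalization appear in~\cite{heldt,limbeck}; an exact basis is the case $\delta=0$. Passing from an approximate border basis to a nearby exact one is known as the rational recovery problem~\cite{kpr,limbeck}. We are not aware of an earlier a priori bound on the residual of a recovered basis that holds for all inputs. Our method gives one when the points are available. The algorithm of Abbott, Fassino, and Torrente~\cite{abbott} yields an exact basis of $\cI(X)$ in the case $|\cO|=|X|$.

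Data-dependent normalization was developed by Kera and Hasegawa~\cite{kh} and brought to border bases in~\cite{kera}. The closest work to ours is~\cite{kk}. It shows that the ABM algorithm returns a set connected to $1$ in the sense of Mourrain~\cite{mourrain}, but not always an order ideal. Proposition~\ref{prop:order} shows that no other algorithm can avoid this failure. Monomial bases that are not connected to $1$ were used for numerical stability in polynomial system solving by Telen and Van Barel~\cite{telen}.

Our tools come from numerical linear algebra. The factor $\sqrt{\mu+1}$ originates in volume sampling~\cite{drvw,dw}, and the deterministic selection in Lemma~\ref{lem:select} is due to Osinsky~\cite{osinsky}. The factor is known to be optimal for subset selection in general matrices. Our lower bound differs in that it applies to all ideals, wherever their zeros lie. The exchange of terms in Section~\ref{sec:exchange} follows the volume arguments for rank-revealing factorizations~\cite{gu,schork}. Section~\ref{sec:connected} combines discrete Leja and Fekete points~\cite{bos}, the maxvol iteration~\cite{maxvol}, and the binary merging scheme of Bentley and Saxe~\cite{bentley}.

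\section{Preliminaries}
Let $\cR_n=\R[x_1,\ldots,x_n]$, let $X=\{\bx_1,\ldots,\bx_N\}\subset\R^n$ be nonempty, and let $\sigma$ be a degree-compatible term ordering.

\begin{definition}
The \textbf{evaluation vector} of $f\in\cR_n$ is $f(X)=(f(\bx_1),\ldots,f(\bx_N))^\top$. For a finite set $H\subset\cR_n$, the \textbf{evaluation matrix} $H(X)$ has the columns $h(X)$, $h\in H$. We call $f$ \textbf{$\epsilon$-vanishing} if $\norm{f(X)}\le\epsilon$.
\end{definition}

\begin{definition}
A \textbf{term set} is a finite set $\cO$ of terms with $1\in\cO$. Its \textbf{border} is $\partial\cO=(\bigcup_k x_k\cO)\setminus\cO$. It is an \textbf{order ideal} if it is closed under taking divisors, and it is \textbf{connected to $1$} if $\cO\setminus\{1\}\subset\bigcup_kx_k\cO$. It is \textbf{independent} if the columns of $\cO(X)$ are linearly independent.
\end{definition}

\begin{definition}\label{def:basis}
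Let $\cO$ be a term set. An \textbf{$\cO$-border prebasis} is a family $G=\{g_b\mid b\in\partial\cO\}$ with $g_b\in c_bb+\Span{\cO}$ and $c_b\ne0$. The numbers $c_b$ are its \textbf{border coefficients}. It is an \textbf{exact $\cO$-border basis} of the ideal $\langle G\rangle$ if $\cO$ is a basis of the vector space $\cR_n/\langle G\rangle$.
\end{definition}

For order ideals, this is the usual notion up to scalar factors. As usual, $g_b$ may contain terms of $\cO$ that are larger than $b$.

\begin{definition}[\cite{kera}]
Let $\deg_k$ denote the degree in $x_k$. The \textbf{weight} $w_t\ge0$ of a term $t\neq1$ is given by
\begin{equation}\label{eq:weight}
w_t^2=\frac{\sum_{\bx\in X}\norm{\nabla t(\bx)}^2}{\sum_k\deg_k(t)^2}
=\frac{\sum_{k:\,x_k\mid t}\deg_k(t)^2\,\norm{(t/x_k)(X)}^2}{\sum_k\deg_k(t)^2},
\end{equation}
and $w_1=0$. The \textbf{gradient-weighted (semi)norm} of $f=\sum_ta_tt$ is $\gw{f}=(\sum_ta_t^2w_t^2)^{1/2}$. We call $f$ \textbf{normalized} (gradient-weighted unitary in~\cite{kera}) if $\gw{f}=1$.
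\end{definition}

\paragraph{Other notation}
For a term set $\cO$, let
\[
\rho(\cO)=\inf\{\norm{f(X)}\mid f\in\Span{\cO},\ \gw{f}=1\},
\]
so that $\rho(\{1\})=\infty$ and (P2) reads $\rho(\cO)>\epsilon$. The value $\rho(\cO)$ does not increase when $\cO$ grows, and it is positive when $\cO$ is independent. We write $V_{\cO}$ for the column space of $\cO(X)$ and $\fro{\cdot}$ for the Frobenius norm. The \emph{total residual} of $G$ is $\fro{G(X)}$. Finally, $\norm{f}_\infty=\max_{\bx\in X}|f(\bx)|$, and $R$ is the largest absolute value of a coordinate of a point of $X$. Ties between points are always broken by their indices.

\section{Exact border bases from subsets of points}
We begin with two properties of the weights. Both extend observations in~\cite{kera}.

\begin{lemma}\label{lem:weight}
Every term $t\ne1$ satisfies $\norm{t(X)}\le Rw_t$. If $\cO$ is an independent term set, then $w_t>0$ for every $t\ne1$ in $\cO\cup\partial\cO$.
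\end{lemma}
\begin{proof}
We have $\norm{t(X)}\le R\norm{(t/x_k)(X)}$ whenever $x_k$ divides $t$. Averaging the squares as in Eq.~\eqref{eq:weight} gives the first claim. Now $o(X)\ne0$ for all $o\in\cO$. Hence $w_o>0$ for $o\ne1$ by the first claim, and $w_{x_ko}>0$ by Eq.~\eqref{eq:weight}.
\end{proof}

\begin{lemma}\label{lem:scale}
For $\alpha\ne0$ and $f\in\cR_n$, let $\widehat f(x)=\alpha f(x/\alpha)$. Then $f$ and $\widehat f$ have the same support, $\widehat f(\alpha X)=\alpha f(X)$, and $\norm{\widehat f}_{\mathrm{gw},\alpha X}=\gw{f}$.
\end{lemma}
\begin{proof}
The coefficient of a term $t$ is multiplied by $\alpha^{1-\deg(t)}$, and its weight is multiplied by $|\alpha|^{\deg(t)-1}$.
\end{proof}

Our algorithms return triples $(\cO,Y,G)$ with $Y\subset X$. We call such an algorithm \textbf{scaling consistent} if, for every $\alpha\neq0$, replacing the input $(X,\epsilon)$ by $(\alpha X,|\alpha|\epsilon)$ leaves $\cO$ unchanged, replaces $Y$ by $\alpha Y$, and replaces each $g\in G$ by $\pm\widehat g$.

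Suppose that $\cO(Y)$ is square and invertible. For $f\in\cR_n$, we then write $L_Yf$ for the unique element of $\Span{\cO}$ that agrees with $f$ on $Y$. The following standard argument does not require $\cO$ to be an order ideal.

\begin{lemma}\label{lem:exact}
Let $\cO$ be a term set, and let $\cO(Y)$ be invertible. For any nonzero numbers $c_b$, the polynomials $c_b(b-L_Yb)$, $b\in\partial\cO$, form an exact $\cO$-border basis of $\cI(Y)$.
\end{lemma}
\begin{proof}
Let $J\subset\cI(Y)$ be the ideal that they generate. The space $\Span{\cO}+J$ contains $1$ and is closed under multiplication by every $x_k$, so it equals $\cR_n$. Thus
\[
|\cO|\ge\dim\cR_n/J\ge\dim\cR_n/\cI(Y)=|Y|=|\cO|.
\]
Therefore $J=\cI(Y)$, and $\cO$ is a basis of the quotient.
\end{proof}

It remains to choose $Y$ so that these polynomials are small on $X\setminus Y$. We use the selection rule of Osinsky~\cite[Theorem~1]{osinsky} and include a short proof in our notation.

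\begin{lemma}\label{lem:select}
Let $\cO$ be an independent term set of size $\mu$, and let $f_1,\ldots,f_\nu\in\cR_n$. From the evaluation vectors, one can find in $O(N\mu(\mu+\nu))$ operations a subset $Y\subset X$ such that $\cO(Y)$ is invertible and
\[
\sum_j\norm{(f_j-L_Yf_j)(X)}^2\le(\mu+1)\sum_j\mathrm{dist}(f_j(X),V_{\cO})^2.
\]
The selected indices depend only on $V_{\cO}$ and the vectors $f_j(X)$. They do not change if these vectors are multiplied by scalars of a common nonzero absolute value.
\end{lemma}
\begin{proof}
We select one index at a time. Let $W$ be the space of vectors in $V_{\cO}$ that vanish at the selected indices. We maintain vectors $r_j\in f_j(X)+V_{\cO}$ that vanish at these indices and are orthogonal to $W$. Initially, $r_j$ is the component of $f_j(X)$ orthogonal to $V_{\cO}$.

Suppose that $m=\dim W\ge1$, and let $P$ be the orthogonal projection onto $W$. Among the indices with $P_{ii}>0$, select one that minimizes $\sum_jr_j(i)^2/P_{ii}$. Since $\sum_iP_{ii}=m$, the minimum is at most $\sum_j\norm{r_j}^2/m$. Let $u\in W$ be the $i$-th column of $P$ divided by $P_{ii}$. Then $u(i)=1$, $\norm{u}^2=1/P_{ii}$, and $u$ is orthogonal to $\{v\in W\mid v(i)=0\}$. Hence replacing $r_j$ by $r_j-r_j(i)u$ maintains the conditions. Because $r_j$ is orthogonal to $u$,
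\[
\sum_j\norm{r_j-r_j(i)u}^2=\sum_j\norm{r_j}^2+\frac{\sum_jr_j(i)^2}{P_{ii}}\le\frac{m+1}{m}\sum_j\norm{r_j}^2.
\]
After $\mu$ steps, $W=0$. Thus $\cO(Y)$ is invertible and $r_j=(f_j-L_Yf_j)(X)$. The factors $(m+1)/m$ multiply to $\mu+1$.

If an orthonormal basis of $W$ is updated by a Householder reflection, each step costs $O(N(\mu+\nu))$ operations. The last two claims follow from the form of the selection rule.
\end{proof}

\section{Computation of exact border bases with gradient-weighted normalization}
We first keep the ABM algorithm as it is and make its output exact. We then change the choice of $\cO$, so that the exact basis itself is normalized and $\epsilon$-vanishing.

\subsection{The ABM algorithm with point selection}
In our notation, the algorithm of~\cite{kera} starts from $\cO=\{1\}$ and treats the border terms degree by degree, in increasing order with respect to $\sigma$. For each such term $b$, it computes $\rho(\cO\cup\{b\})$ and a normalized minimizer $g_b$ from a generalized eigenvalue problem. If $\rho(\cO\cup\{b\})\le\epsilon$, it appends $g_b$ to $G$. Otherwise, it appends $b$ to $\cO$.

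By induction and Lemma~\ref{lem:weight}, the set $\cO$ is always independent and satisfies $\rho(\cO)>\epsilon$. When $g_b$ is appended, the quadratic form $\norm{f(X)}^2-\rho(\cO\cup\{b\})^2\gw{f}^2$ is positive semidefinite on $\Span{\cO\cup\{b\}}$ and positive definite on $\Span{\cO}$. Its kernel is therefore a line that is not contained in $\Span{\cO}$. Thus $g_b$ is unique up to sign, and its coefficient of $b$ is nonzero. In particular, the final $G$ is an $\cO$-border prebasis.

\begin{theorem}\label{thm:abm}
Let $(\cO,G)$ be the output of the ABM algorithm with gradient-weighted normalization for $(X,\epsilon,\sigma)$, where $\epsilon\ge0$, and let $\mu=|\cO|$. Apply Lemma~\ref{lem:select} to the polynomials of $G$ to obtain $Y\subset X$, and let $G^*=\{g_b^*=g_b-L_Yg_b\mid b\in\partial\cO\}$. Then the following hold.
\begin{enumerate}
\item $G^*$ is an exact $\cO$-border basis of $\cI(Y)$ with the same border coefficients as $G$.
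\item $\fro{G^*(X)}\le\sqrt{\mu+1}\,\fro{G(X)}$. In particular, the root mean square of $\norm{g_b^*(X)}$ over $b\in\partial\cO$ is at most $\sqrt{\mu+1}\,\epsilon$.
\item $\bigl(\sum_b\gw{g_b^*-g_b}^2\bigr)^{1/2}\le\sqrt{\mu+1}\,\fro{G(X)}/\rho(\cO)$.
\item The computation of $(\cO,Y,G^*)$ is scaling consistent and takes $O(nN\mu^2)$ operations beyond the ABM algorithm.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Proof of (1) and (2).} Since $L_Y$ fixes $\Span{\cO}$, we have $g_b^*=c_b(b-L_Yb)$, and Lemma~\ref{lem:exact} gives (1). Claim (2) follows from Lemma~\ref{lem:select}, because $\mathrm{dist}(g_b(X),V_{\cO})\le\norm{g_b(X)}\le\epsilon$.

\textit{Proof of (3).} Write $G(X)=A+E$, where the columns of $A$ lie in $V_{\cO}$ and those of $E$ are orthogonal to it. The columns of $G^*(X)-E$ lie in $V_{\cO}$. By Lemma~\ref{lem:select},
\[
\fro{G^*(X)-E}^2=\fro{G^*(X)}^2-\fro{E}^2\le\mu\fro{E}^2.
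\]
The triangle and Cauchy--Schwarz inequalities now give
\[
\fro{G^*(X)-G(X)}\le\fro{A}+\sqrt\mu\,\fro{E}\le\sqrt{\mu+1}\,\fro{G(X)}.
\]
Each $h=g_b^*-g_b$ lies in $\Span{\cO}$, so $\gw{h}\le\norm{h(X)}/\rho(\cO)$.

\textit{Proof of (4).} By Lemma~\ref{lem:scale}, scaling multiplies every value of $\rho$ by $|\alpha|$. Hence the ABM algorithm returns the same $\cO$ and the polynomials $\pm\widehat g_b$. The space $V_{\cO}$ is unchanged, and the evaluation vectors of these polynomials are $\pm\alpha g_b(X)$. Lemma~\ref{lem:select} therefore selects $\alpha Y$, and $L_{\alpha Y}\widehat g_b=\widehat{L_Yg_b}$. The operation count follows from $|\partial\cO|\le n\mu$ and $\mu\le N$.
\end{proof}

\begin{remark}
Let $\epsilon'=2\sqrt{\mu+1}\,\fro{G(X)}$, and suppose that $\epsilon'<\rho(\cO)$. By (3), we have $\gw{g_b^*}\ge1/2$ for all $b$. After normalization, the exact basis $G^*$ then satisfies both (P1) and (P2) with the single tolerance $\epsilon'$. Note also that $g_b^*=g_b$ whenever $g_b(X)=0$, and that $g_b^*/c_b$ has rational coefficients whenever $X\subset\mathbb{Q}^n$.
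\end{remark}

Without the assumption of this remark, $\gw{g_b^*}$ may be small, so normalization may enlarge the residual. The next two algorithms avoid this difficulty for every input.

\subsection{Normalized exact bases by exchange of terms}\label{sec:exchange}
We allow a term to leave $\cO$ when later terms make it nearly redundant. For $m\ge1$, a term $t$ with $w_t>0$, and a term set $T$, let
\[
\theta_m=\frac{\epsilon}{\sqrt{nm(m+1)}},\qquad d(t,T)=\frac{\mathrm{dist}(t(X),V_T)}{w_t}.
\]
The \textbf{exchange algorithm} starts from $\cO=\{1\}$ and performs the following steps, where $m$ is the current size of $\cO$.
\begin{itemize}
\item[\textbf{S1}] If some $o\in\cO\setminus\{1\}$ satisfies $d(o,\cO\setminus\{o\})<\theta_{m-1}/2$, remove the $\sigma$-smallest such term and repeat \textbf{S1}.
\item[\textbf{S2}] If some $b\in\partial\cO$ satisfies $d(b,\cO)>\theta_m$, insert the $\sigma$-smallest such term and return to \textbf{S1}.
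\item[\textbf{S3}] Apply Lemma~\ref{lem:select} to the polynomials $b/w_b$, $b\in\partial\cO$, to obtain $Y$. Return $(\cO,Y,G)$, where $G$ consists of the polynomials $q_b/\gw{q_b}$ with $q_b=b-L_Yb$.
\end{itemize}
The set $\cO$ stays independent. By Lemma~\ref{lem:weight}, all the weights used are positive, and $\gw{q_b}\ge w_b>0$.

\begin{theorem}\label{thm:exchange}
For every $(X,\epsilon,\sigma)$ with $\epsilon\ge0$, the exchange algorithm terminates. Its output has the following properties, where $\mu=|\cO|$ and the term set $\cO$ need not be connected to $1$.
\begin{enumerate}
\item The polynomials in $G$ are normalized, and every normalized polynomial in $\Span{G}$ is $\epsilon$-vanishing.
\item No normalized polynomial in $\Span{\cO}$ is $(\epsilon/\kappa)$-vanishing, where $\kappa=2\sqrt{n\mu^3}$.
\item $G$ is an exact $\cO$-border basis of $\cI(Y)$, and $Y\subset X$.
\item If $\epsilon=0$, then $Y=X$, and $\cO$ is the order ideal of standard terms of $\cI(X)$ with respect to $\sigma$, as in the Buchberger--M\"oller algorithm~\cite{bm}.
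\item The algorithm is scaling consistent.
\end{enumerate}
For $\epsilon>0$, there are at most $N(1+2B)$ insertions and removals, where $B=\log_2\max\{1,R/\theta_N\}$. In particular, the number of operations is polynomial in $n$, $N$, and $B$.
\end{theorem}
\begin{proof}
\textit{Termination.} If $\epsilon=0$, nothing is removed, and there are at most $N-1$ insertions. For $\epsilon>0$, consider
\[
\Psi(\cO)=\frac{\sqrt{\det(\cO(X)^\top\cO(X))}}{\sqrt N\,\prod_{o\in\cO\setminus\{1\}}w_o\,\prod_{j=1}^{|\cO|-1}\theta_j}.
\]
Initially, $\Psi=1$. An insertion multiplies $\Psi$ by $d(b,\cO)/\theta_m>1$, and a removal multiplies it by $\theta_{m-1}/d(o,\cO\setminus\{o\})>2$. Hadamard's inequality and Lemma~\ref{lem:weight} give $\Psi\le2^{NB}$. Hence there are at most $NB$ removals and at most $N+NB$ insertions. The degree of a term in $\cO$ is at most the number of insertions, so each step takes polynomially many operations.

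\textit{Proof of (1).} At \textbf{S3}, we have $d(b,\cO)\le\theta_\mu$ for each of the at most $n\mu$ border terms. Lemma~\ref{lem:select} gives
\[
\sum_b\frac{\norm{q_b(X)}^2}{w_b^2}\le(\mu+1)\,n\mu\,\theta_\mu^2=\epsilon^2.
\]
Let $f=\sum_b\beta_bq_b$. The coefficient of $b$ in $f$ is $\beta_b$. By the Cauchy--Schwarz inequality,
\[
\norm{f(X)}\le\sum_b|\beta_b|w_b\frac{\norm{q_b(X)}}{w_b}\le\epsilon\Bigl(\sum_b\beta_b^2w_b^2\Bigr)^{1/2}\le\epsilon\gw{f}.
\]

\textit{Proof of (2).} The claim is vacuous for $\mu=1$, and it follows from independence for $\epsilon=0$. Otherwise, let $f=\sum_{o\in\cO}a_oo$. Since no term can be removed at \textbf{S1}, each $o\ne1$ satisfies
\[
\norm{f(X)}\ge|a_o|\,w_o\,d(o,\cO\setminus\{o\})\ge|a_o|\,w_o\,\theta_{\mu-1}/2.
\]
Summing the squares over $o$ gives
\[
\rho(\cO)\ge\frac{\theta_{\mu-1}}{2\sqrt{\mu-1}}=\frac{\epsilon}{2(\mu-1)\sqrt{n\mu}}>\frac{\epsilon}{\kappa}.
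\]

\textit{Proof of (3).} This is Lemma~\ref{lem:exact}.

\textit{Proof of (4).} For $\epsilon=0$, the algorithm repeatedly inserts the smallest border term $b$ with $b(X)\notin V_{\cO}$. Let $1=s_1<\cdots<s_N$ be the standard terms, and suppose that $\cO=\{s_1,\ldots,s_j\}$ with $j<N$. The proper divisors of $s_{j+1}$ are smaller standard terms, so $s_{j+1}\in\partial\cO$. Also, $s_{j+1}(X)\notin V_{\cO}$. A smaller border term $b$ is not standard. Modulo $\cI(X)$, it is a combination of standard terms below it, so $b(X)\in V_{\cO}$. Hence $s_{j+1}$ is inserted next. The process ends with $|Y|=|\cO|=N$.

\textit{Proof of (5).} Scaling leaves each space $V_T$ unchanged and multiplies each vector $t(X)/w_t$ by $\pm\alpha$. Thus all $d(t,T)$ and all $\theta_m$ are multiplied by $|\alpha|$, and the same terms and indices are chosen. Lemma~\ref{lem:scale} gives the relation between the normalized polynomials.
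\end{proof}

\subsection{Normalized exact bases connected to 1}\label{sec:connected}
Removals can disconnect $\cO$. To avoid them, we test the interpolation residual $b-L_Yb$ itself and add one point with each new term. The difficulty is that the direct estimate of $1/\rho(\cO)$ then doubles at every step. We control it by reselecting the points in groups whose sizes are powers of two.

\begin{definition}
A \textbf{block} is a pair $(S,Z)$, where $Z\subset X$ and $S\subset\cR_n$ is a subspace with a basis $\{\ell_{\bz}\mid\bz\in Z\}$ such that $\ell_{\bz}(\bz)=1$, $\ell_{\bz}$ vanishes on $Z\setminus\{\bz\}$, and $\norm{\ell_{\bz}}_\infty\le3/2$. A basis with the first two properties is called the \textbf{Lagrange basis} for $Z$.
\end{definition}

Let $\eta=\epsilon/\sqrt N$. The \textbf{merging algorithm} keeps a term set $\cO$ and a list of blocks $(S_1,Z_1),\ldots,(S_r,Z_r)$. We write $Y=\{\bx_1\}\cup Z_1\cup\cdots\cup Z_r$. Initially, $\cO=\{1\}$ and the list is empty.
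\begin{itemize}
\item[\textbf{M1}] Compute $q_b=b-L_Yb$ for all $b\in\partial\cO$. If $\norm{q_b}_\infty\le\eta\gw{q_b}$ for all $b$, return $(\cO,Y,G)$, where $G=\{q_b/\gw{q_b}\mid b\in\partial\cO\}$.
\item[\textbf{M2}] Otherwise, insert into $\cO$ the $\sigma$-smallest $b$ that violates the inequality. Append the block $(\R q_b,\{\bz\})$, where $\bz$ maximizes $|q_b|$ on $X$.
\item[\textbf{M3}] While the last two blocks have the same dimension, replace them by one block $(S,Z)$ as follows. Let $S=S_{r-1}\oplus S_r$, and start from $Z=Z_{r-1}\cup Z_r$. As long as the Lagrange basis of $S$ for $Z$ satisfies $|\ell_{\bz}(\bx)|>3/2$ for some $\bz\in Z$ and $\bx\in X$, replace $\bz$ by $\bx$. When no merge remains, return to \textbf{M1}.
\end{itemize}

Let $C_k=2^{k(k+3)/2}$. We say that a space of polynomials has \textbf{level} $k$ if all its elements satisfy $\eta\gw{f}\le C_k\norm{f}_\infty$. A space of level $k$ also has every higher level.

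\begin{lemma}\label{lem:merge}
Let $(S,Z)$ be a block of dimension $2^k$, and let $S'$ be a space of polynomials that vanish on $Z$. If $S$ and $S'$ have level $k$, then $S+S'$ has level $k+1$.
\end{lemma}
\begin{proof}
Let $m=2^k$ and $f=f_1+f_2$, where $f_1\in S$ and $f_2\in S'$. Then $f_1=\sum_{\bz\in Z}f(\bz)\ell_{\bz}$. Hence $\norm{f_1}_\infty\le\frac32m\norm{f}_\infty$ and $\norm{f_2}_\infty\le(1+\frac32m)\norm{f}_\infty$. It follows that
\[
\eta\gw{f}\le(1+3m)C_k\norm{f}_\infty\le2^{k+2}C_k\norm{f}_\infty=C_{k+1}\norm{f}_\infty.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:connected}
For every $(X,\epsilon,\sigma)$ with $\epsilon\ge0$, the merging algorithm terminates after $O(nN\mu^3)$ operations, where $\mu$ is the final size of $\cO$. Its output has the following properties.
\begin{enumerate}
\item Every $g\in G$ is normalized and satisfies $|g(\bx)|\le\epsilon/\sqrt N$ for all $\bx\in X$. In particular, it is $\epsilon$-vanishing.
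\item No normalized polynomial in $\Span{\cO}$ is $(\epsilon/\kappa)$-vanishing, where $\kappa=2\sqrt N\,2^{\lambda(\lambda+3)/2}$ and $\lambda=\lceil\log_2\mu\rceil$.
\item $\cO$ is connected to $1$, $G$ is an exact $\cO$-border basis of $\cI(Y)$, and $Y\subset X$.
\item Claims (4) and (5) of Theorem~\ref{thm:exchange} hold for this algorithm.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Invariants and termination.} We show that the following conditions are maintained.
\begin{itemize}
\item[(a)] $\Span{\cO}=\R\oplus S_1\oplus\cdots\oplus S_r$, and the elements of $S_i$ vanish on $\{\bx_1\}\cup Z_1\cup\cdots\cup Z_{i-1}$.
\item[(b)] Each $S_i$ has dimension $2^{k_i}$ and level $k_i$ for some integer $k_i\ge0$.
\end{itemize}
By (a), the constant $1$ and the Lagrange bases of the blocks have a unit triangular evaluation matrix on $Y$. Thus $\cO(Y)$ is invertible. In particular, \textbf{M1} is well defined and $|\cO|\le N$.

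At \textbf{M2}, the polynomial $q_b$ vanishes on $Y$ and satisfies $\norm{q_b}_\infty>\eta\gw{q_b}$. The new pair is therefore a block of level $0$, and (a) and (b) persist.

Consider a merge of two blocks of dimension $m$ at \textbf{M3}. Use the union of their Lagrange bases as a fixed basis of $S$. By (a), its evaluation matrix on the initial $Z$ has determinant $\pm1$. By Cramer's rule, replacing $\bz$ by $\bx$ multiplies the absolute value of this determinant by $|\ell_{\bz}(\bx)|>3/2$. By Hadamard's inequality, it never exceeds $(\frac32\sqrt{2m})^{2m}$. Hence a block is reached after $O(m\log(2m))$ replacements. Condition (a) persists because the merged block is last in the list. Condition (b) follows from Lemma~\ref{lem:merge}, since the level of $S$ does not depend on the choice of $Z$.

A merge needs only the evaluation vectors of the Lagrange basis. They are found in $O(Nm^2)$ operations and updated in $O(Nm)$ operations per replacement. There are at most $\mu/(2m)$ merges for each power of two $m$, so all merges together cost $O(N\mu^2\log(2\mu))$. Step \textbf{M1} is executed $\mu$ times. Each execution treats at most $n\mu$ terms of degree at most $\mu$ and costs $O(nN\mu^2)$, including the weights.

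\textit{Proof of (1) and (3).} Claim (1) is the stopping rule. The set $\cO$ grows only by border terms, so it is connected to $1$. Exactness is Lemma~\ref{lem:exact}.

\textit{Proof of (2).} As before, we may assume that $\mu\ge2$ and $\epsilon>0$. At \textbf{M1}, the block dimensions form the binary expansion of $\mu-1$. Thus $k_1>\cdots>k_r$ and $k_1+1=\lambda$.

We claim that $S_i+\cdots+S_r$ has level $k_i+1$. For $i=r$, this follows from (b). If it holds for $i+1$, then $S_{i+1}+\cdots+S_r$ has level $k_i$ and vanishes on $Z_i$, so Lemma~\ref{lem:merge} gives the claim for $i$.

Now let $f\in\Span{\cO}$ be normalized. By (a), the polynomial $f-f(\bx_1)$ lies in $S_1+\cdots+S_r$. It is also normalized, because $w_1=0$. Therefore
\[
\frac{\epsilon}{\sqrt N}\le C_\lambda\norm{f-f(\bx_1)}_\infty\le\sqrt2\,C_\lambda\norm{f(X)},
\]
which gives $\norm{f(X)}>\epsilon/\kappa$.

\textit{Proof of (4).} We have $q_b(X)\ne0$ if and only if $b(X)\notin V_{\cO}$. For $\epsilon=0$, the algorithm thus inserts the same terms as the exchange algorithm. Under scaling, $q_b$ is replaced by a scalar multiple of $\widehat q_b$. By Lemma~\ref{lem:scale}, the choices at \textbf{M1} and \textbf{M2} are unchanged. The choices at \textbf{M3} depend only on the indices in $Z$ and on the space $\{f(X)\mid f\in S\}$, which are unchanged by induction.
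\end{proof}

\begin{remark}
The bound $O(nN\mu^3)$ matches that of the ABM algorithm when each of its $O(n\mu)$ eigenvalue problems is solved in $O(N\mu^2)$ operations. The perturbation estimate of \cite[Proposition~5.6]{kera} also applies to the outputs of both algorithms. Its proof uses only that $g$ is normalized, is $\epsilon$-vanishing, and has at most $N$ nonconstant terms.
\end{remark}

\section{Extremal examples}
We now examine the limits of these theorems on three explicit families of point sets.

\subsection{The factor in the point selection}
In the next proposition, the ideal of the competing basis need not be radical, and its zeros need not be real or belong to $X$.

\begin{proposition}\label{prop:sharp}
Let $n\ge3$ and $0<c<2^{n/2}$. For every sufficiently small $\delta>0$, the output $(\cO,G)$ of the ABM algorithm for $X=\{1-\delta,1+\delta\}^n$ and $\epsilon=\delta^{n-1/2}$ has the following properties.
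\begin{enumerate}
\item $|\cO|+1=2^n$ and $\langle G\rangle=\cR_n$.
\item Every exact $\cO$-border basis $G'$ with the same border coefficients as $G$ satisfies $\fro{G'(X)}>c\,\fro{G(X)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
All asymptotic statements refer to $\delta\to0$ with $n$ fixed. Here $N=2^n$, and $w_t\to\sqrt N$ for every fixed term $t\ne1$. Let $z_k=(x_k-1)/\delta$, and let $z^I=\prod_{k\in I}z_k$ for $I\subset[n]=\{1,\ldots,n\}$. The vectors $z^I(X)$ are orthogonal and have norm $\sqrt N$.

\textit{Proof of (1).} Let $b_0=x_1\cdots x_n$, and let $T$ be the set of its proper divisors. Then $\Span{T}$ is spanned by the $z^I$ with $I\ne[n]$. These have coefficients of size $O(\delta^{1-n})$, so $1/\rho(T)=O(\delta^{1-n})$ and $\rho(T)>\epsilon$.

A term of $\partial T$ other than $b_0$ has the form $b=x_k^2t$ with $x_kt\in T$. The polynomial $t((x_k-1)^2-\delta^2)$ vanishes on $X$ and involves only $b$ and terms of $T$ of lower degree. For $b_0$, consider $p=\prod_k(x_k-1)=\delta^nz^{[n]}$. It satisfies $\norm{p(X)}=\delta^n\sqrt N$, and $\gw{p}$ has a positive limit. By induction along the run, the algorithm accepts all terms of $T$ and rejects all terms of $\partial T$. Thus $\cO=T$. By uniqueness of the minimizer, $g_b=c_bt((x_k-1)^2-\delta^2)$ for $b=x_k^2t$.

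Write $g_{b_0}=c_{b_0}(p+h)$ with $h\in\Span{\cO}$. Since $h(X)$ is orthogonal to $p(X)$, minimality gives
\begin{equation}\label{eq:min}
\norm{p(X)}^2+\norm{h(X)}^2\le\norm{p(X)}^2\,\frac{\gw{p+h}^2}{\gw{p}^2}.
\end{equation}
Hence $\gw{h}\le\norm{h(X)}/\rho(\cO)=O(\delta)\gw{p+h}$, and so $\gw{p+h}/\gw{p}\to1$. Equation~\eqref{eq:min} then shows that $\norm{h(X)}=o(\delta^n)$. Consequently, every $|c_b|$ has a positive limit, and
\begin{equation}\label{eq:res}
\fro{G(X)}=(1+o(1))\,|c_{b_0}|\,\delta^n\sqrt N.
\end{equation}
Since $|p|=\delta^n$ on $X$, the polynomial $g_{b_0}$ has no zero in $X$. The common complex zeros of the $g_{x_k^2}$ are exactly the points of $X$. By the Nullstellensatz, $\langle G\rangle=\cR_n$.

\textit{Proof of (2).} Suppose that, along a sequence $\delta\to0$, there are exact bases $G'$ with these border coefficients and $\fro{G'(X)}\le c\fro{G(X)}$. Let $\pi:\cR_n\to\Span{\cO}$ be the normal form modulo $\langle G'\rangle$. If $f\in\Span{\cO\cup\partial\cO}$ has the coefficients $\beta_b$ on the border terms, then $f-\pi f=\sum_b\beta_bg_b'/c_b$. By Eq.~\eqref{eq:res},
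\begin{equation}\label{eq:nf}
\norm{(f-\pi f)(X)}=O(\delta^n)\max_b|\beta_b|.
\end{equation}
For $I\ne[n]$, the polynomial $z_kz^I$ lies in $\Span{\cO\cup\partial\cO}$ and has coefficients of size $O(\delta^{-n})$. By Eq.~\eqref{eq:nf} and orthogonality, $\pi(z_kz^I)$ has bounded coordinates in the basis $\{z^J\mid J\ne[n]\}$. The matrices of multiplication by $z_1,\ldots,z_n$ on $\cR_n/\langle G'\rangle$ in this basis are therefore bounded.

Along a subsequence, they converge to commuting matrices $M_1,\ldots,M_n$ of size $N-1$. If $v_I$ denotes the coordinate vector of $z^I$, then $(\prod_{k\in I}M_k)v_\emptyset=v_I$ for $I\ne[n]$. Thus $v_\emptyset$ is a cyclic vector. Next, apply Eq.~\eqref{eq:nf} to $z_k^2$, which equals $1$ on $X$. The error is $O(\delta^{n-2})$, which tends to zero. Hence $M_k^2v_\emptyset=v_\emptyset$, and by cyclicity $M_k^2$ is the identity. The $M_k$ are thus simultaneously diagonalizable with eigenvalues $\pm1$. Again by cyclicity, their joint eigenvalues are $N-1$ distinct points of $\{\pm1\}^n$.

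Write $M_1\cdots M_nv_\emptyset=\sum_{I\ne[n]}a_Iv_I$, and let $F=z^{[n]}-\sum_{I\ne[n]}a_Iz^I$, viewed as a polynomial in $z$. Then $F(M_1,\ldots,M_n)=0$, so $F$ vanishes at these $N-1$ points. The sum of $z^{[n]}F$ over $\{\pm1\}^n$ is $N$, so $F=\pm N$ at the remaining point. Finally,
\[
\frac{g'_{b_0}}{c_{b_0}\delta^n}=\frac{p-\pi p}{\delta^n}=z^{[n]}-\pi z^{[n]}
\]
converges to $F$ as a polynomial in $z$. Hence $\norm{g'_{b_0}(X)}=(1+o(1))|c_{b_0}|\delta^nN$. Comparison with Eq.~\eqref{eq:res} gives $c\ge\sqrt N$, a contradiction.
\end{proof}

\subsection{The gap between the two tolerances}
The next example shows that $\kappa$ cannot be an absolute constant in Theorems~\ref{thm:exchange} and~\ref{thm:connected}, however $\cO$ and $Y\subset X$ are chosen.

\begin{proposition}\label{prop:gap}
Let $n\ge6$, $N=n+1$, and $X=\{\be_1,\ldots,\be_n,\ba\}$, where the $\be_i$ are the standard unit vectors and $\ba=(N,\ldots,N)$. Let $\cO$ be a term set, and let $Y\subset X$ be such that $\cO(Y)$ is invertible. If every $b-L_Yb$ with $b\in\partial\cO$ is $\frac12$-vanishing after normalization, then $\rho(\cO)\le\sqrt{2/N}$. Thus $\kappa>\sqrt{N/8}$ is necessary for this $X$ and $\epsilon=1/2$.
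\end{proposition}
\begin{proof}
A nonconstant term vanishes at all $\be_i$, with at most one exception where its value is $1$. Linear terms have weight $\sqrt N$. By Eq.~\eqref{eq:weight}, a term $t$ of degree $d\ge2$ satisfies $N^{2d-2}\le w_t^2\le N^{2d-2}+1$.

Suppose first that $|\cO|\le2$. In each of the following cases, $q$ is one of the polynomials $b-L_Yb$, and $\norm{q(X)}>\frac12\gw{q}$, contrary to the assumption.
\begin{itemize}
\item If $\ba\notin Y$, take $q=x_l$, where $x_l\notin\cO$ and $\be_l\notin Y$. If $Y=\{\ba\}$, take $q=x_1-N$. In both cases, $\norm{q(X)}\ge N$ and $\gw{q}=\sqrt N$.
\item Let $Y=\{\be_j,\ba\}$ and $\cO=\{1,t\}$ with $t$ linear. Choose $i\ne j$ with $t\in\{x_i,x_j\}$. Up to a scalar, $q=x_j-1-\frac{N-1}{N}x_i$. It equals $-1$ at $n-2$ points, and $\gw{q}\le\sqrt{2N}$. The ratio $\norm{q(X)}/\gw{q}$ is at least $\sqrt{(n-2)/(2N)}\ge\sqrt{2/7}$.
\item Let $Y=\{\be_j,\ba\}$ and $\cO=\{1,t\}$ with $d=\deg(t)\ge2$. Take $q=x_j-1-\gamma(t-t(\be_j))$, where $\gamma=(N-1)/(N^d-t(\be_j))\le N^{1-d}$. Then $|q|\ge1-1/N$ at $n-1$ points, and $\gw{q}^2\le N+2$. The ratio is at least $\frac67\sqrt{5/9}$.
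\end{itemize}
Hence $\cO$ contains two nonconstant terms $t$ and $t'$. Let $u=t/N^{\deg(t)-1}$, and define $u'$ in the same way. Both equal $N$ at $\ba$. The values of $u$ at $\be_1,\ldots,\be_n$ have norm at most $N^{1-\deg(t)}\le\gw{u}/\sqrt N$, and likewise for $u'$. Therefore
\[
\norm{(u-u')(X)}\le\frac{\gw{u}+\gw{u'}}{\sqrt N}\le\sqrt{2/N}\,\gw{u-u'}.\qedhere
\]
\end{proof}

\subsection{Order ideals}
Finally, no algorithm can enforce the hypothesis of (P3) while keeping (P1) and a version of (P2) in which $\kappa$ depends only on $n$ and $|X|$.

\begin{proposition}\label{prop:order}
Let $K\ge12$ and
\[
X=\{(0,0),(0,1),(0,-1),(1,0),(1,1),(K,0)\}.
\]
If an order ideal $\cO$ has a border prebasis of normalized $\frac18$-vanishing polynomials, then $\rho(\cO)\le\sqrt2/K$.
\end{proposition}
\begin{proof}
Denote the indeterminates by $x,y$. Let $T=\{1,x,y,x^2,y^2\}$ and $T'=T\cup\{xy^2\}$. The squared weights of $x,y,x^2,y^2,xy^2$ are $6$, $6$, $K^2+2$, $3$, and $7/5$. If
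\[
f=a_0+a_1x+a_2y+a_3x^2+a_4y^2+a_5xy^2
\]
has the values $v_1,\ldots,v_6$ on $X$ in the listed order, then
\begin{gather*}
a_2=\frac{v_2-v_3}{2},\qquad a_4=\frac{v_2+v_3}{2}-v_1,\qquad a_5=v_1-v_2-v_4+v_5,\\
a_3=\frac{v_6-v_1-K(v_4-v_1)}{K(K-1)},\qquad a_1=v_4-v_1-a_3.
\end{gather*}
For $\norm{f(X)}\le1$, these formulas give $|a_2|\le1$, $|a_3|\le2/K$, and $|a_1|,|a_4|,|a_5|\le2$. Thus $\gw{f}^2\le24+6+5+12+6<64$, and $\rho(T')>1/8$.

Suppose that $\rho(\cO)>\sqrt2/K$. The polynomials $x(x-1)(x-K)$ and $y^3-y$ vanish on $X$, so $x^3,y^3\notin\cO$. We also have $\norm{(xy)(X)}=1$ and $w_{xy}^2=(K^2+5)/2$, so $xy\notin\cO$. Since $\cO$ is an order ideal, it follows that $\cO\subset T$. The set $T'$ is connected to $1$, so a term $b$ of least degree in $T'\setminus\cO$ belongs to $\partial\cO$. Then $\rho(\cO\cup\{b\})\ge\rho(T')>1/8$, and no normalized $g_b$ is $\frac18$-vanishing.
\end{proof}

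\section{Conclusion}
We showed that every output of the ABM algorithm with gradient-weighted normalization can be converted into an exact border basis whose zeros are input points. With fixed border coefficients, the total residual grows by a factor of at most $\sqrt{|\cO|+1}$, which cannot be improved in general. Two further scaling-consistent algorithms return exact bases of normalized $\epsilon$-vanishing polynomials, at the price of a factor $\kappa$ in the tolerance for $\Span{\cO}$. This factor is polynomial for general term sets and quasi-polynomial for sets connected to $1$. We do not know whether a polynomial $\kappa$ is attainable for connected sets with zeros in $X$. We have also not analyzed the algorithms in floating-point arithmetic.

\end{document}
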